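\documentclass[abstract,10pt,DIV=13]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{How Long Random Vibrations Can Confine an Undamped Linear Oscillator: A Logarithmic Integral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how long fast random vibrations $U_\varepsilon(t)=U(t/\varepsilon)$ can confine the oscillator $\ddot q=(g+\dot U_\varepsilon)q$ with $g\leq0$. The averaging theorem of Suttner and Ebenbauer shows that the exit time tends to infinity as $\varepsilon\to0$, but gives no rate. We consider bounded, continuous, stationary, ergodic vibrations whose future is not determined by their past. For a positive nondecreasing function $k$ with $k(0+)=0$, we prove that some such vibration achieves exit times of at least $1/k(\varepsilon)$ for all small $\varepsilon$ if and only if $\int_0^1\log k(\varepsilon)\dd\varepsilon>-\infty$. The same criterion governs the Lyapunov exponent and the damping that is needed for stability. Thus exit times $\exp(c/\varepsilon)$ are impossible, while exit times $\exp(1/(\varepsilon\log^2\varepsilon))$ are achieved by the sine of a Brownian motion with a history-dependent drift of arbitrarily small mean square. The construction also covers the linearized inverted pendulum with $0<g<1/2$.
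\end{abstract}

\section{Introduction}
Fast vibrations can confine a mechanical system that would otherwise drift away or fall over. The Kapitza pendulum and the Paul trap \cite{Paul} are the standard examples. For periodic inputs to affine connection systems, the effect is explained by an averaged system that contains symmetric products of the control vector fields \cite{Bullo}. Random vibrations can have the same effect \cite{Ovseyevich}, and Suttner and Ebenbauer \cite{SE} have recently extended the averaging principle of \cite{Bullo} to bounded ergodic semimartingales, such as the sine of a Brownian motion. They prove almost sure convergence on finite time intervals as the time scale $\varepsilon$ of the vibration tends to zero. Near an exponentially stable equilibrium of the averaged system, they also prove that the exit time tends to infinity.

Neither statement comes with a rate, and neither says how much damping is needed for a given $\varepsilon$. On these two points, periodic and random inputs differ. A fast periodic vibration can confine an undamped linear oscillator forever. For the sine of a Brownian motion, the usual diffusion approximation \cite{Khasminskii} points to an exit time of order $1/\varepsilon$. This raises a question: How close can a well-designed random vibration come to a periodic one?

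A related question is studied for driven quantum systems. Random multipolar drives give lifetimes of any prescribed polynomial order in the frequency \cite{Zhao}, \cite{Mori}; see \cite{Mo} for products of $2\times2$ matrices. The superpolynomial lifetimes in \cite{Mori} and \cite{Sim} are obtained for deterministic drives, although for much larger systems than ours. Lyapunov exponents of high polynomial order are also found perturbatively for stealthy disorder \cite{Vanoni}. In the opposite direction, Kotani's theorem \cite{Kotani}, \cite{Minami}, \cite{Damanik} says that a random potential is determined by its past if the Lyapunov exponent vanishes on a set of energies of positive measure. Its linear counterpart is the Szeg\H{o}--Kolmogorov--Krein criterion, by which a stationary Gaussian process is determined by its past exactly when the logarithmic integral of its spectral density diverges \cite{DymMcKean}. We are not aware of an earlier result that identifies the attainable lifetimes.

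Our contributions concern the oscillator $\ddot q=(g+\dot U_\varepsilon)q$ under bounded, continuous, stationary, ergodic vibrations that are not determined by their past. Let $k(\varepsilon)$ decrease to zero as $\varepsilon\to0$. First, if $g\leq0$ and $\int_0^1\log k=-\infty$, then no such vibration achieves exit times $1/k(\varepsilon)$ for all small $\varepsilon$ (Theorem~\ref{thm:lower}). Since the oscillator belongs to the class in \cite{SE}, this limits every quantitative version of that averaging principle. The proof is a path-wise, quantitative form of Kotani's argument. Second, if $g<1/2$ and the integral converges, then these exit times are achieved by adding a drift of arbitrarily small mean square to the Brownian motion in the example of \cite{SE} (Theorem~\ref{thm:upper}). This construction is the main novelty. Third, for $g\leq0$, the same integral decides which Lyapunov exponents and which amounts of damping are attainable (Theorem~\ref{thm:main}). For a single fixed $g>0$, we prove sufficiency only.

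\section{Motivation: Averaging of a Vibrating Oscillator}
Let $u\colon\R\to\R$ be continuous and let $u_\varepsilon(t):=u(t/\varepsilon)$. For $g\in\R$ and a damping constant $\nu\geq0$, consider
\begin{equation}\label{eq:osc}
\ddot q \ = \ g\,q-2\nu\,\dot q+q\,\dot u_\varepsilon.
\end{equation}
This is an affine connection system on $\R$ with the flat connection and the control vector field $Y_1(q)=q$. As in \cite{Bullo} and \cite{SE}, we pass to the variable $v:=\dot q-u_\varepsilon q$. For $\nu=0$, this gives
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\begin{pmatrix}q\\v\end{pmatrix} \ = \ A(u_\varepsilon(t))\begin{pmatrix}q\\v\end{pmatrix},\qquad A(u) \ := \ \begin{pmatrix}u&1\\g-u^2&-u\end{pmatrix}.
\end{equation}
For $\nu>0$, the pair $e^{\nu t}(q,v+\nu q)$ solves \eqref{eq:ode} with $g+\nu^2$ in place of $g$. We use these equations to define the solutions of \eqref{eq:osc}. If $u$ is a path of a continuous semimartingale, then they agree with the It\^o, Stratonovich, and Sussmann solutions by \cite[Theorem~1]{SE}.

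Suppose that $u$ has mean zero and mean square $2\Lambda>g$. Since $\langle Y_1\,{:}\,Y_1\rangle(q)=2q$, the averaged system is
\[
\ddot{\bar q} \ = \ -\omega^2\bar q-2\nu\,\dot{\bar q},\qquad\omega \ := \ \sqrt{2\Lambda-g}.
\]
It is stable for $\nu=0$ and exponentially stable for $\nu>0$. If $u$ is periodic and $\varepsilon$ is small, then the monodromy matrix of \eqref{eq:ode} has determinant one and non-real eigenvalues. All solutions are then bounded, and every positive damping makes them decay.

\section{Nondeterministic Vibrations and Their Lifetimes}
From now on, $u$ is a sample path of a process $U$ of the following kind.
\begin{assumption}[ergodicity]\label{ass}
The process $U=(U(s))_{s\in\R}$ is stationary and ergodic, has continuous paths in a compact interval, and has mean zero.
\end{assumption}
If $U$ is also a semimartingale, then it satisfies \cite[Assumption~2]{SE} by Birkhoff's theorem. The normalization $U(0)=0$ in \cite[Theorem~2]{SE} only affects the initial value of $v$, and we do not impose it. A periodic signal with a uniformly distributed phase satisfies Assumption~\ref{ass}. The following standard notion excludes such examples.
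\begin{definition}
The process $U$ is \emph{deterministic} if the conditional law of $U|_{[0,\infty)}$ given $U|_{(-\infty,0]}$ is almost surely a point mass. Otherwise, it is \emph{nondeterministic}.
\end{definition}
Let $\Phi_\varepsilon(t)$ be the fundamental matrix of \eqref{eq:ode} with $\Phi_\varepsilon(0)=I$. The \emph{exit time} at level $r>1$ and the \emph{Lyapunov exponent} are
\[
\tau_\varepsilon(r) \ := \ \inf\{t\geq0\colon\|\Phi_\varepsilon(t)\|>r\},\qquad
\gamma_g(\varepsilon) \ := \ \lim_{t\to\infty}\frac1t\log\|\Phi_\varepsilon(t)\|.
\]
The limit exists almost surely and is not random. If $\E U(0)^2>g$ and $r$ is large, then averaging on finite intervals gives $\tau_\varepsilon(r)\to\infty$ almost surely. We compare both quantities with the following functions.
\begin{definition}
A \emph{rate} is a nondecreasing function $k\colon(0,\infty)\to(0,1]$ with $k(0+)=0$. It satisfies the \emph{Szeg\H{o} condition} if
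\begin{equation}\label{eq:szego}
\int_0^1\log k(\varepsilon)\dd\varepsilon \ > \ -\infty.
\end{equation}
\end{definition}
The letter $C$ denotes constants that may change from line to line, and $\C_+$ is the open upper half-plane.

\section{A Lower Bound for Nondeterministic Vibrations}
In this section, $g\leq0$, and $U$ is a nonconstant process that satisfies Assumption~\ref{ass}. By ergodicity, $U$ is almost surely not constant on any half-line.

\subsection{A Path-wise Kotani Inequality}
For $z\in\C$, let $\Psi(s,z)$ be the fundamental matrix of
\begin{equation}\label{eq:can}
\begin{pmatrix}q\\v\end{pmatrix}' \ = \ zA(U(s))\begin{pmatrix}q\\v\end{pmatrix},\qquad
A(u)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}H(u),\quad H(u):=\begin{pmatrix}u^2-g&u\\u&1\end{pmatrix},
\end{equation}
where the prime denotes $\mathrm d/\mathrm ds$. Then $\Phi_\varepsilon(t)=\Psi(t/\varepsilon,\varepsilon)$. Since $H(u)$ is positive semidefinite, \eqref{eq:can} is a canonical system, and $\varepsilon$ is its spectral parameter. The same reduction is used for indefinite strings in \cite{EK}.

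We need two facts from \cite[Chapters~3 and~5]{Remling}, which apply because $\operatorname{tr}H\geq1$.
\begin{enumerate}[label=(W\arabic*)]
\item For $z\in\C_+$, there is a nonzero solution $(q_\pm,v_\pm)$, unique up to a factor, that is square integrable with weight $H$ near $\pm\infty$. The Weyl functions $m_\pm(s,z):=v_\pm(s)/q_\pm(s)$ are holomorphic in $z$, and $\pm\Im m_\pm>0$. The inequalities are strict because $H(U)$ has no constant null vector on a half-line.
\item (De Branges' theorem.) The function $m_+(0,\cdot)$ determines $H(U(s))\dd s$ on $[0,\infty)$ up to a change of the time variable.
\end{enumerate}
The entry $H_{22}=1$ fixes the time variable, so $m_+(0,\cdot)$ determines $U|_{[0,\infty)}$. The function $m_-(0,\cdot)$ depends only on $U|_{(-\infty,0]}$.

Write $z=x+i\eta$ and define
\[
a_\pm:=m_\pm+U,\qquad\Delta:=m_+-m_-,\qquad h_\pm:=\frac{|a_\pm|^2-g}{|\Im a_\pm|},\qquad\mathcal D:=\frac1\eta-\frac{\partial}{\partial\eta}.
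\]
For each $z$, we consider the stationary processes
\begin{align}
\Theta(s,z) \ &:= \ (h_++h_-)\,\frac{|a_+-\overline{a_-}|^2}{|\Delta|^2} \ = \ h_++h_-+4\Im\frac{a_+a_--g}{\Delta},\label{eq:Theta}\\
Z(s,z) \ &:= \ \frac1\eta\log\frac{|\Im m_-|}{|\Delta|^2\Im m_+}-4\Im\frac{\partial_zm_+}{\Delta}+4\mathcal D\log|m_++i|.\notag
\end{align}
The second equality in \eqref{eq:Theta} follows from $|a_+-\overline{a_-}|^2=|\Delta|^2-4\Im a_+|\Im a_-|$. Since $h_++h_-\geq|a_+|+|a_-|\geq|\Delta|$ and $|\Delta|\leq2|a_++i|^2|\overline{a_-}+i|^2$, we have
\begin{equation}\label{eq:chord}
\Theta \ \geq \ \frac12\,\Big|\frac1{a_++i}-\frac1{\overline{a_-}+i}\Big|^2.
\end{equation}
Thus $\Theta$ bounds the error in predicting $m_+$ from the past. The next proposition rests on a finite-time version of Kotani's identity for the mean of $\Theta$.

\begin{proposition}\label{prop:kotani}
Let $0<x\leq1/2$ and $0<\eta\leq x/4$, and let $P_z$ be the Poisson kernel of $\C_+$ at $z$. Then, for all $s\geq0$,
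\[
\int_0^s\Theta(\sigma,z)\dd\sigma \ \leq \ \frac8\eta\int_{x/2}^{3x/2}P_z(t)\log\big(\sqrt2\,\|\Psi(s,t)\|\big)\dd t+C(1+s)\frac{\eta^2}{x^3}+Z(s,z)-Z(0,z),
\]
where $C$ depends only on $g$ and the range of $U$.
\end{proposition}
\begin{proof}
The Riccati equation $m_\pm'=-z(a_\pm^2-g)$ gives
\begin{gather*}
(\log|\Im m_\pm|)'=-2\Re(za_\pm)\mp\eta h_\pm,\qquad(\log|\Delta|)'=-\Re\big(z(a_++a_-)\big),\\
\Big(\frac{\partial_zm_+}{\Delta}\Big)'=-\frac{a_+a_--g}{\Delta}-\partial_z(za_+).
\end{gather*}
Hence $Z'=\Theta+4\mathcal D\big(\Re(za_+)+(\log|m_++i|)'\big)$. Normalize $q_+(0)=1$. Since $q_+'=za_+q_+$, integration yields
\begin{equation}\label{eq:identity}
\int_0^s\Theta(\sigma,z)\dd\sigma=4\mathcal D\Gamma(z)+Z(s,z)-Z(0,z),\qquad\Gamma:=\log\frac{|v_+(0)+iq_+(0)|}{|v_+(s)+iq_+(s)|}.
\end{equation}
The function $\Gamma$ is harmonic on $\C_+$. Because $\Im m_+>0$, the number $|v_++iq_+|$ lies between $|(q_+,v_+)|$ and $\sqrt2\,|(q_+,v_+)|$. Also $\|\Psi^{-1}\|=\|\Psi\|$ because $\det\Psi=1$. Therefore
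\[
|\Gamma(w)| \ \leq \ \log\big(\sqrt2\,\|\Psi(s,w)\|\big) \ \leq \ C(1+s),\qquad w\in\C_+,\ |w|\leq1.
\]
Let $\Gamma_1$ be the Poisson integral of the boundary values of $\Gamma$ on $(x/2,3x/2)$. Since $|\mathcal DP_z|\leq2P_z/\eta$, the term $4\mathcal D\Gamma_1(z)$ is at most the integral term in the claim. The function $\Gamma_2:=\Gamma-\Gamma_1$ is bounded by $C(1+s)$ on the upper half of the disc $|w-x|<x/2$, and its boundary values vanish almost everywhere on the diameter. It therefore extends by odd reflection to a harmonic function on the disc. Its Taylor series in $\eta$ at $x$ contains only odd powers, and $\mathcal D$ annihilates the linear term. Interior estimates for the third derivative give $|\mathcal D\Gamma_2(z)|\leq C(1+s)\eta^2/x^3$. The claim now follows from \eqref{eq:identity}.
\end{proof}

\subsection{From Long Lifetimes to Determinism}
\begin{proposition}\label{prop:det}
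Let $k$ be a rate that violates \eqref{eq:szego}. Let $\mathcal E_n$ be events whose probabilities tend to one. Suppose that, for each $n$, there are $C,x_0>0$ such that
\begin{equation}\label{eq:small}
\E\big[1_{\mathcal E_n}\Theta(0,x+i\eta)\big] \ \leq \ C\Big(\frac{k(2x)}{\eta^2}+\frac{\eta^2}{x^3}\Big),\qquad0<x\leq x_0,\quad0<\eta\leq x/4.
\end{equation}
Then $U$ is deterministic.
\end{proposition}
\begin{proof}
Let $\tilde U$ be a copy of $U$ that agrees with $U$ on $(-\infty,0]$ and is conditionally independent of $U$ given this common past. A tilde marks the objects that belong to $\tilde U$. Fix $n$ and set
\[
G(z) \ := \ 1_{\mathcal E_n\cap\tilde{\mathcal E}_n}\Big(\frac1{a_+(0,z)+i}-\frac1{\tilde a_+(0,z)+i}\Big).
\]
Then $G$ is holomorphic on $\C_+$ and $|G|\leq2$. The two copies share $a_-(0,z)$, so \eqref{eq:chord} gives $\E|G(z)|^2\leq8\,\E[1_{\mathcal E_n}\Theta(0,z)]$.

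Define $\eta(x):=\int_0^x(x-t)\,k(4t)^{1/4}\dd t$ for $x>0$ and $\eta(x):=0$ for $x\leq0$. This function has a Lipschitz derivative, and
\[
\tfrac18x^2k(2x)^{1/4} \ \leq \ \eta(x) \ \leq \ \tfrac12x^2k(4x)^{1/4},\qquad x>0.
\]
By \eqref{eq:small}, we have $\E|G(x+i\eta(x))|^2\leq Cx^{-4}k(4x)^{1/2}$ for small $x>0$.

Fix $w\in\C_+$ and put $G_w(z):=\E[G(z)\overline{G(w)}]$. This function is bounded and holomorphic. Since \eqref{eq:szego} fails, the integral of $\log|G_w|$ along the graph of $\eta$ over $(0,x_0)$ is $-\infty$. Choose a Jordan domain in $\C_+$ whose boundary is of class $C^{1,1}$ and contains this graph. By Kellogg's theorem \cite[Chapter~II]{GM}, harmonic measure on its boundary is comparable to arc length. The logarithm of the modulus of a nonzero bounded holomorphic function is integrable with respect to harmonic measure. Hence $G_w\equiv0$, and in particular $\E|G(w)|^2=0$.

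Let $w$ run through a countable dense set and let $n\to\infty$. We obtain $m_+(0,\cdot)=\tilde m_+(0,\cdot)$ almost surely, and thus $U=\tilde U$ by (W2). Two conditionally independent samples coincide almost surely only if their conditional law is a point mass.
\end{proof}

The two propositions give the lower bound.
\begin{theorem}\label{thm:lower}
Let $g\leq0$, let $U$ be a nondeterministic process that satisfies Assumption~\ref{ass}, and let $k$ be a rate that violates \eqref{eq:szego}. Then
\[
\limsup_{\varepsilon\to0}\frac{\gamma_g(\varepsilon)}{k(\varepsilon)} \ = \ \infty,
\]
and, almost surely, $\liminf_{\varepsilon\to0}k(\varepsilon)\,\tau_\varepsilon(r)=0$ for every $r>1$.
\end{theorem}
\begin{proof}
We show that the failure of either claim implies \eqref{eq:small}, which contradicts Proposition~\ref{prop:det}.

\emph{Lyapunov exponent.} Suppose that $\gamma_g(t)\leq Ck(t)$ for small $t>0$. Divide the inequality in Proposition~\ref{prop:kotani} by $s$ and let $s\to\infty$. Since $\Theta\geq0$, the left-hand side tends to $\E\,\Theta(0,z)\in[0,\infty]$. The quantities $s^{-1}\log\|\Psi(s,t)\|$ are uniformly bounded, and for each $t$ they tend to $t\gamma_g(t)\leq Ck(2x)$ almost surely. By stationarity, $(Z(s,z)-Z(0,z))/s\to0$ in probability. This proves \eqref{eq:small} with $\mathcal E_n$ equal to the whole probability space.

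\emph{Exit time.} Consider the event that $\liminf_{\varepsilon\to0}k(\varepsilon)\tau_\varepsilon(r)>0$ for some $r$. It is invariant under time shifts of $U$, because $\Psi(s,\varepsilon)\to I$ as $\varepsilon\to0$ locally uniformly in $s$. If the second claim fails, this event therefore has probability one. Let $\mathcal E_n$ be the event that
\[
\|\Psi(s,t)\|\leq n\quad\text{for all }0<t\leq1/n\text{ and }0\leq s\leq1/k(t),
\]
and that $m_+(0,i)$ and $\overline{m_-(0,i)}$ lie within hyperbolic distance $n$ of $i$. These events increase to an event of probability one.

Fix $n$, let $x\leq1/(2n)$, and let $\eta\leq x/4$. On $\mathcal E_n$, the Schwarz--Pick lemma gives $|m_\pm(0,z)|\leq C/\eta$ and $|\Im m_\pm(0,z)|\geq\eta/C$, with $C$ depending on $n$. It also gives $|\partial_zm_+|\leq\Im m_+/\eta$. Since $|\Delta|$ and $|m_++i|$ are at least $\Im m_+$, it follows that $|Z(0,z)|\leq C\eta^{-2}$ on $\mathcal E_n$.

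Let $T:=1/k(2x)$, and let $J$ be the set of those $s\in[0,T]$ for which $U(s+\cdot)$ belongs to $\mathcal E_n$. For $s_1<s_2$ in $J$, Proposition~\ref{prop:kotani} applied to $U(s_1+\cdot)$ gives
\[
\int_{s_1}^{s_2}\Theta(\sigma,z)\dd\sigma \ \leq \ C\big(\eta^{-2}+T\eta^2x^{-3}\big).
\]
Letting $s_1\to\inf J$ and $s_2\to\sup J$, we get the same bound for the integral over $J$. By stationarity, the mean of that integral is $T\,\E[1_{\mathcal E_n}\Theta(0,z)]$. This proves \eqref{eq:small}.
\end{proof}

\section{Brownian Vibrations with the Longest Possible Lifetimes}
In this section, $g<1/2$, $\omega:=\sqrt{1/2-g}$, and $k$ is a rate that satisfies \eqref{eq:szego}. We build the vibration in blocks of length $L$. Between blocks, the signal generator stores a holomorphic function $Y$. The value of $Y$ at $e^{2i\omega L\varepsilon}$ describes a quadratic form that \eqref{eq:ode} almost preserves. The value of $Y$ at $0$ prescribes the approximate means of $U$ and $U^2$ on the next block. The task is to keep $Y$ bounded while the path within each block remains random.

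\subsection{Two Facts from Function Theory}
We work on the star-shaped domain
\[
D \ := \ \big\{re^{i\theta}\colon0\leq r<1+\tfrac14|1-e^{i\theta}|^{3/2}\big\}.
\]
It has a $C^1$ boundary and contains the closed unit disc except for the point $1$. We first construct a substitute for the logarithm that has no singularity at $0$. The infinite product in the proof is a classical device from the Denjoy--Carleman theory \cite{Koosis}.

\begin{proposition}\label{prop:log}
There is a holomorphic function $\ell$ on $D$ with the following properties. The function $(\ell(\zeta)-(\zeta-1))/(\zeta-1)^2$ is bounded. For every $c>0$ and all sufficiently small $\theta>0$,
\[
|\ell(e^{i\theta})-i\theta| \ \leq \ \theta\,k(c\theta).
\]
\end{proposition}
\begin{proof}
Let $\alpha_j:=\lceil-\log_2k(2^{-j})\rceil$. Then $\sum_j2^{-j}\alpha_j<\infty$ by \eqref{eq:szego} and monotonicity. Choose $J_1<J_2<\cdots$ with $\sum_{j\geq J_l}2^{-j}\alpha_{j+l}\leq2^{-l}$, and put $n_j:=1+\sum_{l\colon J_l\leq j}\alpha_{j+l}$. Then $\sum_j2^{-j}n_j<\infty$.

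For $\zeta=re^{i\theta}\in D$, write $t:=1-\zeta$. We have $\Re t\geq1-r$, and $|t|\geq|1-e^{i\theta}|$ if $r\geq1$. Hence $\Re t\geq-\frac14\min(|t|^{3/2},\sqrt2\,|t|)$. In particular, $|\arg t|\leq2\pi/3$. With the principal square root, the function $\chi:=t^{-1}+t^{-1/2}$ therefore satisfies
\[
\Re\chi\geq\big(-\tfrac14+\tfrac12\big)|t|^{-1/2}>0,\qquad|\chi|=|1+t^{1/2}|/|t|\geq1/|t|.
\]
The product $F_0:=\prod_{j\geq0}(1+2^{-j}\chi)^{-n_j}$ is holomorphic and has no zeros on $D$. Its $j$th factor has modulus at most $\min(1,2^j|t|)^{n_j}$. Put $F:=F_0/F_0(0)$. Then $|F|\leq C|t|$. For fixed $l$, large $j$, and $2^{-j-2}<\theta\leq2^{-j-1}$, the factors with indices $0$ and $j$ give
\[
|F(e^{i\theta})| \ \leq \ C\theta\,2^{-n_j} \ \leq \ k(2^{-j-l}) \ \leq \ k(2^{2-l}\theta).
\]
Now define
\[
\ell(\zeta) \ := \ \int_1^\zeta\frac{1-F(w)}{w}\dd w.
\]
The integrand is holomorphic on $D$ because $F(0)=1$, and it equals $1+O(|1-w|)$. We integrate along the shorter arc of the unit circle and then radially. This path has length $O(|1-\zeta|)$, and both claims follow.
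\end{proof}

Consider the bounded holomorphic functions $Y$ on $D$ that have a limit $Y(1)$ at $1$, with the supremum norm. The backward shift
\[
SY(\zeta) \ := \ \frac{Y(\zeta)-Y(0)}{\zeta}
\]
is a bounded operator on this space. Let $\mathcal B$ be the set of functions $c_0+c_1(1-\zeta)+(1-\zeta)^2h(\zeta)$ with $h$ holomorphic on $D$ and $|c_0|,|c_1|,\|h\|\leq1$.

\begin{proposition}\label{prop:shift}
The constant $C_0:=\sum_{j\geq0}\sup_{W\in\mathcal B}\|S^jW\|$ is finite.
\end{proposition}
\begin{proof}
Since $S^2$ annihilates affine functions, it suffices to consider $W=(1-\zeta)^2h$ and $j\geq2$. Replacing $h(\zeta)$ by $h(r\zeta)$ and letting $r\uparrow1$ at the end, we may assume that $h$ is holomorphic near $\overline D$. Put $\varphi_j(w):=(1-w)^2w^{-j}$. The function $\varphi_jh-S^jW$ is a polynomial in $1/w$ without constant term, so its Cauchy integral over $\partial D$ vanishes in $D$. Hence
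\[
S^jW(\zeta) \ = \ \varphi_j(\zeta)h(\zeta)+\frac1{2\pi i}\int_{\partial D}h(w)\,\frac{\varphi_j(w)-\varphi_j(\zeta)}{w-\zeta}\dd w
\]
for $\zeta\in D\setminus\{0\}$, and by continuity for $\zeta\in\partial D$. On $\partial D$, we have $|w|\geq\exp(c|1-w|^{3/2})$ for some $c>0$, and thus $|\varphi_j|\leq Cj^{-4/3}$. We also have $|\varphi_j(w)-\varphi_j(\zeta)|\leq Cj|w-\zeta|$ there, because $|w|,|\zeta|\geq1$. The integrand is therefore at most $C\min(j,\,j^{-4/3}/|w-\zeta|)$. The maximum principle gives $\|S^jW\|\leq Cj^{-4/3}\log j$, which is summable.
\end{proof}

\subsection{A Path-wise Construction}
Let $L>0$ and $z:=L\varepsilon$. We parametrize a block by $\sigma\in[0,1]$ and denote the signal on it by $u(\sigma)$. Primes now denote $\mathrm d/\mathrm d\sigma$. For a complex solution of \eqref{eq:ode}, the ratio $m=v/q$ satisfies $m'=z(g-(m+u)^2)$. Given $\xi_0\in\R$, we substitute
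\begin{equation}\label{eq:subst}
m \ = \ i\omega+z\,e^{-2z\xi}\,y,\qquad\xi(\sigma) \ := \ \xi_0+\int_0^\sigma u.
\end{equation}
The Riccati equation becomes
\begin{equation}\label{eq:y}
y' \ = \ -2i\omega z\,y+e^{2z\xi}f(u)-z^2e^{-2z\xi}y^2,\qquad f(u):=\tfrac12-u^2-2i\omega u.
\end{equation}
We also consider \eqref{eq:y} for complex $z$. Put $\hat z:=\ell/(2i\omega)$ and $z_0:=\sup_D|\hat z|$. For parameters $M\geq1$ and $\delta>0$, put $\rho:=M\delta$ and $\phi(\sigma):=\min(M\sigma,1)$.

\begin{definition}
A continuous function $u\colon[0,1]\to[-1,1]$ is \emph{admissible for $p\in\C$} if
\[
\operatorname{err}(u,p) \ := \ \sup_{0\leq\sigma\leq1}\Big|\int_0^\sigma f(u)-p\,\phi(\sigma)\Big| \ \leq \ \delta.
\]
\end{definition}

\begin{proposition}\label{prop:block}
There is $C_1\geq1$, depending only on $\omega$ and $z_0$, such that the following holds whenever $\delta\leq(C_1M)^{-2}$. Let $|p|\leq\rho$ and $|\xi_0|\leq\rho/(2\omega)$, and let $u$ be admissible for $p$. For $|z|<2z_0$ and $|y_0|<2\rho$, the solution of \eqref{eq:y} with $y(0)=y_0$ exists on $[0,1]$, and
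\begin{equation}\label{eq:step}
y(1) \ = \ e^{-2i\omega z}(y_0+p)+w(z)+z^2N(z,y_0),
\end{equation}
where $w$ and $N$ are holomorphic, are bounded by $C_1\delta$, and depend continuously on $(u,p,\xi_0)$.
\end{proposition}
\begin{proof}
All constants in this proof depend only on $\omega$ and $z_0$. We have $\rho^2\leq\delta\leq\rho\leq C_1^{-2}$. Since $\Im f(u)=-2\omega u$, the function $\xi$ differs by $O(\delta)$ from $\xi_*:=\xi_0-\phi\Im p/(2\omega)$. Let $K(\sigma):=\exp(2i\omega z\sigma+2z\xi_*(\sigma))$. The supremum and the total variation of $K$ are $O(1)$, and $K=1+O(1/M+\rho)$ on $[0,1/M]$. Therefore
\[
I(\sigma) \ := \ \int_0^\sigma e^{2i\omega zt+2z\xi(t)}f(u(t))\dd t \ = \ \int_0^\sigma Kf(u)+O(\delta) \ = \ p\int_0^\sigma K\dd\phi+O(\delta) \ = \ p\,\phi(\sigma)+O(\delta).
\]
The three steps use, in turn, the boundedness of $f(u)$, integration by parts together with admissibility, and $\rho(1/M+\rho)\leq2\delta$. The function $\tilde y(\sigma):=e^{2i\omega z\sigma}y(\sigma)$ satisfies
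\[
\tilde y(\sigma) \ = \ y_0+I(\sigma)-z^2\int_0^\sigma e^{-2i\omega zt-2z\xi(t)}\,\tilde y(t)^2\dd t.
\]
Hence $|\tilde y(\sigma)|\leq C\rho+C\sup_{[0,\sigma]}|\tilde y|^2$. If $C_1$ is large, then $\rho$ is so small that the solution exists on $[0,1]$ and $|\tilde y|\leq2C\rho$. The last integral is then $O(\rho^2)=O(\delta)$. This gives \eqref{eq:step} with $w(z):=e^{-2i\omega z}(I(1)-p)$. Holomorphy and continuity follow from the dependence of solutions on parameters.
\end{proof}

Suppose that $\|Y\|\leq\rho$. Put
\begin{equation}\label{eq:pxi}
p \ := \ -Y(0),\qquad\xi_0 \ := \ -\Im Y(1)/(2\omega).
\end{equation}
For $u$ admissible for $p$, we define the update
\begin{equation}\label{eq:update}
\mathcal T(Y,u) \ := \ SY+W,\qquad W(\zeta) \ := \ w(\hat z(\zeta))+\hat z(\zeta)^2N\big(\hat z(\zeta),Y(\zeta)\big).
\end{equation}
This is \eqref{eq:step} with $e^{2i\omega z}$ replaced by $\zeta$ in the first term and $z$ replaced by $\hat z(\zeta)$ in the others. As in the Schur algorithm, the choice of $p$ removes the pole at $\zeta=0$.

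Expand $w$ to first order at $0$. Cauchy's estimates and the first claim of Proposition~\ref{prop:log} show that $W\in C_2\delta\,\mathcal B$, where \emph{$C_2$ does not depend on $M$ or $\delta$}. We now fix $M:=\max(1,C_0C_2)$, let $\delta\leq(C_1M)^{-2}$, and define
\[
\mathcal K \ := \ \Big\{C_2\delta\sum_{j\geq0}S^jW_j\colon W_j\in\mathcal B\Big\}.
\]
By Proposition~\ref{prop:shift}, every $Y\in\mathcal K$ satisfies $\|Y\|\leq\rho$. By \eqref{eq:update}, it follows that $\mathcal T(Y,u)\in\mathcal K$. We give $\mathcal B$ and $\mathcal K$ the topology of pointwise convergence on $D\cup\{1\}$. By Montel's theorem, $\mathcal B$ is compact. Hence $\mathcal K$, a continuous image of $\mathcal B^{\mathbb N}$, is compact and metrizable. The map $\mathcal T$ is continuous.

\begin{proposition}\label{prop:energy}
For $n\in\mathbb Z$, let $Y_n\in\mathcal K$, let $u_n$ be admissible for $-Y_n(0)$, and suppose that $Y_{n+1}=\mathcal T(Y_n,u_n)$. Define $u(L(n+\sigma)):=u_n(\sigma)$ for $0\leq\sigma<1$. Then $f(u)$ has a bounded primitive. Moreover, there are $C,\varepsilon_0>0$, independent of these sequences, such that the energy $E:=v^2+\omega^2q^2$ of every nonzero real solution of \eqref{eq:ode} satisfies
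\begin{equation}\label{eq:energy}
\Big|\log\frac{E(t_2)}{E(t_1)}\Big| \ \leq \ C\varepsilon\,\big(1+k(\varepsilon)\,|t_2-t_1|\big),\qquad t_1,t_2\in\R,\quad0<\varepsilon\leq\varepsilon_0.
\end{equation}
\end{proposition}
\begin{proof}
Compare \eqref{eq:update} at $\zeta=1$ with \eqref{eq:y} and \eqref{eq:step} at $z=0$. This gives $Y_{n+1}(1)=Y_n(1)+\int_0^1f(u_n)$, which proves the first claim. It also shows that $\xi_n:=-\Im Y_n(1)/(2\omega)$ satisfies $\xi_{n+1}=\xi_n+\int_0^1u_n$. Thus the functions $\xi$ given by \eqref{eq:subst} and \eqref{eq:pxi} match at the ends of the blocks.

Let $z=L\varepsilon$ and $\zeta:=e^{2i\omega z}$. Proposition~\ref{prop:log} with $c=1/(2\omega L)$ gives $|\hat z(\zeta)-z|\leq z\,k(\varepsilon)$ for small $\varepsilon$. Let $y$ solve \eqref{eq:y} on block $n$ with $y(0)=Y_n(\zeta)$. By \eqref{eq:step}, \eqref{eq:update}, and Cauchy's estimates,
\[
|y(1)-Y_{n+1}(\zeta)| \ \leq \ C\,|\hat z(\zeta)-z| \ \leq \ C\varepsilon\,k(\varepsilon).
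\]
Put $m_n:=i\omega+ze^{-2z\xi_n}Y_n(\zeta)$. Let $T_n\in SL_2(\R)$ be the transition matrix of \eqref{eq:ode} across block $n$, and let $T_n\cdot m$ denote its M\"obius action on $m=v/q$. By \eqref{eq:subst},
\[
|m_n-i\omega|\leq C\varepsilon,\qquad|T_n\cdot m_n-m_{n+1}|\leq C\varepsilon^2k(\varepsilon).
\]
For $m\in\C_+$, consider the positive definite form $E_m(q,v):=|v-mq|^2/\Im m$ on $\R^2$. It satisfies $E_{T\cdot m}\circ T=E_m$ for $T\in SL_2(\R)$. Also $E_{i\omega}=E/\omega$, and $\log E_m(q,v)$ is Lipschitz in $m$ near $i\omega$, uniformly in $(q,v)\neq0$. Evaluate $E_{m_n}$ on the solution at the start of block $n$. The logarithm of this value changes by at most $C\varepsilon^2k(\varepsilon)$ from $n$ to $n+1$, and it differs from $\log(E/\omega)$ by $O(\varepsilon)$ throughout block $n$. Since a block lasts for time $L\varepsilon$, we obtain \eqref{eq:energy}.
\end{proof}

\subsection{Random Blocks}
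It remains to choose the admissible blocks at random. For $L=\delta^{-2}$, the tolerance $\delta$ has the size of the natural fluctuations of a Brownian block, so admissibility costs only a bounded amount of relative entropy per block.

\begin{theorem}\label{thm:upper}
Let $g<1/2$, let $k$ be a rate that satisfies \eqref{eq:szego}, and let $\kappa>0$. Then there is a nondeterministic process $U$ that satisfies Assumption~\ref{ass} and has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $s\geq0$, we have $U=\sin X$ and $\mathrm dX=b\dd s+\mathrm dB$, where $B$ is a standard Brownian motion and $b$ is adapted with $\E\,b(s)^2\leq\kappa$. Moreover, $\E\,U(s)^2=1/2$.
\item There are constants $C,\varepsilon_0>0$ such that, almost surely, \eqref{eq:energy} holds for all nonzero real solutions of \eqref{eq:ode}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L:=\delta^{-2}$, and let $\mathbb W$ be the law of a standard Brownian path $\beta$ on $[0,L]$. For $x\in\R/2\pi\mathbb Z$ and $|p|\leq\rho$, put
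\[
u(\sigma):=\sin\big(x+\beta(L\sigma)\big),\qquad\psi_{x,p}(\beta):=\max\big(0,\,1-\operatorname{err}(u,p)/\delta\big).
\]

\emph{Admissible blocks are not rare.} We claim that $\int\psi_{x,p}\dd\mathbb W\geq c_*>0$ for all $x$, all $|p|\leq\rho$, and all small $\delta$. We have $f(\sin x)=-\frac12V''(x)$ for $V(x):=\frac14\cos2x-4i\omega\sin x$. By It\^o's formula,
\[
\frac1\delta\int_0^\sigma f(u) \ = \ L^{-1/2}\int_0^{L\sigma}V'(x+\beta)\dd\beta+O(L^{-1/2}).
\]
The real and imaginary parts of $V'$ are orthogonal on the circle and have mean squares $1/8$ and $8\omega^2$. By the martingale central limit theorem \cite[Theorem~7.1.4]{EthierKurtz}, this process converges in law as $\delta\to0$, along any sequence of starting points, to a nondegenerate planar Brownian motion. The limit lies with positive probability in any uniform neighborhood of a given continuous path that starts at $0$. Since $p/\delta$ stays in the compact disc of radius $M$, the claim follows by passing to subsequences.

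\emph{Stationarity.} Define a Markov chain on $(\R/2\pi\mathbb Z)\times\mathcal K$ as follows. In the state $(x,Y)$, draw $\beta$ from the probability measure proportional to $\psi_{x,-Y(0)}\,\mathbb W$, and move to $(x+\beta(L),\mathcal T(Y,u))$. The block $u$ is almost surely admissible. The state space is compact, and the chain is Feller because $\psi$ and $\mathcal T$ are continuous. Hence it has an ergodic invariant probability measure. Let $(x_n,Y_n,\beta_n)_{n\in\mathbb Z}$ be the corresponding stationary chain with the paths included. It is also ergodic: a bounded harmonic function of it depends only on the next state and is harmonic for the original chain.

Put $X_*(nL+s):=x_n+\beta_n(s)$ for $0\leq s\leq L$. Let $\vartheta$ be independent of the chain and uniform on $[0,L)$, and define $X(s):=X_*(s+\vartheta)$ and $U:=\sin X$. Then $U$ is continuous, stationary, and ergodic. Proposition~\ref{prop:energy} gives (ii). It also gives $\E f(U(0))=0$, that is, $\E\,U(0)=0$ and $\E\,U(0)^2=1/2$.

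\emph{Nondeterminism.} The past of $U$ is determined by $\vartheta$ and the triples with $n\leq0$. Given these variables, the law of $\beta_1$ is absolutely continuous with respect to $\mathbb W$. Hence the conditional law of the next block of $U$ has no atoms.

\emph{Drift.} We use F\"ollmer's theorem \cite{Follmer}, \cite{Lehec}: under a law with finite relative entropy with respect to $\mathbb W$, the path is a Brownian motion with an adapted drift $b$, and $\frac12\E\int_0^Lb^2$ equals that entropy. Given the earlier blocks and the current state, the density of $\beta_n$ is at most $1/c_*$. Applying the theorem on each block, and averaging over $\vartheta$, we get $\E\,b(s)^2\leq2L^{-1}\log(1/c_*)$. The filtration is generated by $\vartheta$, the states, and the path observed so far. The bound is at most $\kappa$ if $\delta$ is small.
\end{proof}

The process $U$ satisfies \cite[Assumption~2]{SE} and has the same averaged system as $\sin B$ in \cite[Example~2]{SE}. It depends on $g$, $k$, and $\kappa$, but not on $\varepsilon$, and it uses no measurement of the oscillator.

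\section{Four Conditions and Their Equivalence}
We now combine Theorems~\ref{thm:lower} and~\ref{thm:upper} and include the damped case.
\begin{theorem}\label{thm:main}
Let $g\leq0$ and let $k$ be a rate. The following statements are equivalent, where $U$ ranges over the nondeterministic processes that satisfy Assumption~\ref{ass}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The rate $k$ satisfies the Szeg\H{o} condition \eqref{eq:szego}.
\item There are $U$ and $r>1$ such that, almost surely, $\tau_\varepsilon(r)\geq1/k(\varepsilon)$ for all sufficiently small $\varepsilon$.
\item There is $U$ such that $\gamma_g(\varepsilon)\leq k(\varepsilon)$ for all sufficiently small $\varepsilon$.
\item There are $U$ and $\nu_0>0$ such that, for all sufficiently small $\varepsilon$ and every $\nu\in[k(\varepsilon),\nu_0]$, all solutions $(q,v)$ of \eqref{eq:osc} tend to zero almost surely.
\end{enumerate}
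For $0<g<1/2$, statement \textup{(a)} still implies \textup{(b)}, \textup{(c)}, and \textup{(d)}.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Suppose that (a) holds and $g<1/2$. Take $U$ from Theorem~\ref{thm:upper}. By \eqref{eq:energy}, there is $r_0\geq1$ such that, for small $\varepsilon$,
\[
\|\Phi_\varepsilon(t_2)\Phi_\varepsilon(t_1)^{-1}\| \ \leq \ r_0\,e^{k(\varepsilon)(t_2-t_1)/2},\qquad t_2\geq t_1.
\]
This gives (b) with $r=2r_0$, and it gives (c). By Gronwall's inequality, $\gamma_{g+\nu^2}(\varepsilon)\leq k(\varepsilon)/2+r_0\nu^2$. The Lyapunov exponent of the damped system is $\gamma_{g+\nu^2}(\varepsilon)-\nu$, which is therefore negative for $k(\varepsilon)\leq\nu\leq1/(4r_0)$. This gives (d).

\emph{Necessity.} Let $g\leq0$. By Theorem~\ref{thm:lower}, each of (b) and (c) implies (a). Suppose that (d) holds, without loss of generality with $\nu_0\leq1$. Fix a small $\varepsilon$ with $k_*:=k(\varepsilon)<\nu_0/2$. As in \cite{CraigSimon}, the function $\lambda\mapsto\gamma_{g+\lambda}(\varepsilon)$ is subharmonic on $\C$, since it is the decreasing limit of the subharmonic functions $2^{-n}\E\log\|\Phi_\varepsilon(2^n)\|$. For $|\lambda|\leq2$, it is bounded independently of $\varepsilon$. By (d), it is at most $\sqrt\lambda\leq k_*+(\lambda-k_*^2)^{1/4}$ on $[k_*^2,\nu_0^2]$.

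Consider the disc $|\lambda-k_*^2|<\nu_0^2/2$ with the ray $[k_*^2,\infty)$ removed. This domain contains $0$. On it, $\Re(k_*^2-\lambda)^{1/4}$ is harmonic and at least $|k_*^2-\lambda|^{1/4}/\sqrt2$. The maximum principle gives
\[
\gamma_{g+\lambda}(\varepsilon) \ \leq \ k_*+C\Re(k_*^2-\lambda)^{1/4}
\]
with $C$ independent of $\varepsilon$. At $\lambda=0$, we obtain $\gamma_g(\varepsilon)\leq C\sqrt{k(\varepsilon)}$. Theorem~\ref{thm:lower} for the rate $\sqrt k$ now implies (a).
\end{proof}

\section{Example: The Paul Trap and the Kapitza Pendulum}
For $g=0$, equation \eqref{eq:osc} describes one transverse coordinate of an ion in an ideal Paul trap without a static field, where the vibration provides all of the confinement. For $g<0$, it is the linearization of a hanging pendulum with a vibrating suspension. In both cases, Theorem~\ref{thm:main} shows that the exit time
\[
\exp\Big(\frac{1}{\varepsilon\,|\log\varepsilon|^{\alpha}}\Big)
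\]
can be guaranteed for all small $\varepsilon$ by a nondeterministic vibration as in Assumption~\ref{ass} if and only if $\alpha>1$. The reciprocal of this quantity is a sufficient amount of damping, in the sense of (d), under exactly the same condition. For $\alpha>1$, estimate \eqref{eq:energy} also shows that the energy of the averaged system is conserved up to a factor $1+O(\varepsilon)$ during this entire time.

For $0<g<1/2$, equation \eqref{eq:osc} is the linearized Kapitza pendulum in its inverted position, and the same exit times are achieved for $\alpha>1$. Here the matrix $H(u)$ in \eqref{eq:can} is indefinite, so our lower bound does not apply to a single value of $g$. It does apply to a family of pendulums. Suppose that one nondeterministic $U$ as in Assumption~\ref{ass} satisfies $\gamma_g(\varepsilon)\leq k(\varepsilon)$ for all $g\in(0,g_0)$ and all $\varepsilon\in(0,\varepsilon_0)$. The exponent is subharmonic in $g$, and a segment is not thin at its endpoint \cite[Theorem~3.8.3]{Ransford}. Hence $\gamma_0(\varepsilon)=\limsup_{g\downarrow0}\gamma_g(\varepsilon)\leq k(\varepsilon)$, and \eqref{eq:szego} follows from Theorem~\ref{thm:lower}.

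\section{Conclusions}
We have determined how far the stochastic averaging principle of \cite{SE} can be quantified for a linear oscillator with $g\leq0$ under nondeterministic stationary vibrations. One logarithmic integral decides which exit times, Lyapunov exponents, and amounts of damping are attainable, and every attainable rate is reached by an It\^o process with arbitrarily small mean-square drift. We have not proved necessity for a single inverted pendulum. We also do not know whether the same lifetimes can be reached for nonlinear systems or by a signal generator with a finite-dimensional state.

\begin{thebibliography}{99}
\bibitem{Bullo} F.~Bullo. Averaging and vibrational control of mechanical systems. \emph{SIAM J. Control Optim.}, 41:542--562, 2002.
\bibitem{CraigSimon} W.~Craig and B.~Simon. Subharmonicity of the Lyaponov index. \emph{Duke Math. J.}, 50:551--560, 1983.
\bibitem{Damanik} D.~Damanik. Lyapunov exponents and spectral analysis of ergodic Schr\"odinger operators: A survey of Kotani theory and its applications. arXiv:math-ph/0605054, 2006.
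\bibitem{DymMcKean} H.~Dym and H.~P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
\bibitem{EK} J.~Eckhardt and A.~Kostenko. The inverse spectral problem for indefinite strings. \emph{Invent. Math.}, 204:939--977, 2016.
\bibitem{EthierKurtz} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, pages 156--163. Springer, 1985.
\bibitem{GM} J.~B. Garnett and D.~E. Marshall. \emph{Harmonic Measure}. Cambridge University Press, 2005.
\bibitem{Khasminskii} R.~Z. Khasminskii. A limit theorem for the solutions of differential equations with random right-hand sides. \emph{Theory Probab. Appl.}, 11:390--406, 1966.
\bibitem{Koosis} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
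\bibitem{Kotani} S.~Kotani. Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}, pages 225--247. North-Holland, 1984.
\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.
\bibitem{Minami} N.~Minami. An extension of Kotani's theorem to random generalized Sturm--Liouville operators. \emph{Comm. Math. Phys.}, 103:387--402, 1986.
\bibitem{Mo} L.-H. Mo, R.~Moessner, and H.~Zhao. Complex and tunable heating in conformal field theories with structured drives via classical ergodicity breaking. arXiv:2505.21712, 2025.
\bibitem{Mori} T.~Mori, H.~Zhao, F.~Mintert, J.~Knolle, and R.~Moessner. Rigorous bounds on the heating rate in Thue--Morse quasiperiodically and randomly driven quantum many-body systems. \emph{Phys. Rev. Lett.}, 127:050602, 2021.
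\bibitem{Ovseyevich} A.~I. Ovseyevich. The stability of an inverted pendulum when there are rapid random oscillations of the suspension point. \emph{J. Appl. Math. Mech.}, 70:762--768, 2006.
\bibitem{Paul} W.~Paul. Electromagnetic traps for charged and neutral particles. \emph{Rev. Mod. Phys.}, 62:531--540, 1990.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Remling} C.~Remling. \emph{Spectral Theory of Canonical Systems}. De Gruyter, 2018.
\bibitem{Sim} J.~X. Sim. Resonance-suppression principle for prethermalization beyond periodic driving. arXiv:2603.21540, 2026.
\bibitem{SE} R.~Suttner and C.~Ebenbauer. Averaging of random vibrations in mechanical systems in the sense of It\^o, Stratonovich, and Sussmann. arXiv:2606.12266, 2026.
\bibitem{Vanoni} C.~Vanoni, J.~Karcher, M.~C. Rechtsman, B.~L. Altshuler, P.~J. Steinhardt, and S.~Torquato. Effective delocalization in the one-dimensional Anderson model with stealthy disorder. arXiv:2509.13502, 2025.
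\bibitem{Zhao} H.~Zhao, F.~Mintert, R.~Moessner, and J.~Knolle. Random multipolar driving: Tunably slow heating through spectral engineering. \emph{Phys. Rev. Lett.}, 126:040601, 2021.
\end{thebibliography}
\end{document}
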